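\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{remark}{Remark}

\title{A one-step proof of the error bound for type II balanced truncation of bilinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Balanced truncation (BT) reduces the dimension of a control system by discarding the states with small Hankel singular values (HSVs). For bilinear systems with positive definite type II Gramians, Redmann proved that the $L^2$-norm of the output error is at most twice the sum of the distinct discarded HSVs times the $L^2$-norm of the control. Here, the initial states are zero and the control is bounded pointwise by the constant that appears in the Gramians. The usual proof first handles a single HSV and then iterates over a chain of reduced models. We give a short proof of the same theorem that removes all states at once. It applies one energy inequality to the residual of the reduced model, and the sum of the HSVs arises as a trace.
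\end{abstract}
\textbf{Keywords:} Model order reduction, balanced truncation, bilinear systems, error bound, trace.

\noindent\textbf{MSC classification:} 93A15, 93B11, 93C10.

\section{Introduction}

Model order reduction replaces a control system with many states by a reduced order model (ROM) with nearly the same input-output behaviour. Balanced truncation (BT) \cite{moore} is popular for this task because its error can be bounded in advance. For stable linear systems, the $\mathcal H_\infty$-error is at most twice the sum of the discarded Hankel singular values (HSVs) \cite{enns,glover}. There are versions of this bound for time-varying and switched systems \cite{sandberg,petreczky}.\medskip

BT for bilinear systems was studied in \cite{bennerdamm}. Building on the type II Gramians of stochastic systems \cite{dammbenner,bennerdammcruz}, Redmann \cite{source} introduced Gramians that depend on a constant $k$. He showed that the linear bound then persists for zero initial states and controls with $\|u(t)\|_2\leq k$. This theorem is the subject of the present paper.\medskip

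The shortest argument for it that we know of is the streamlined form of the original proof, developed in \cite{energy} for stochastic bilinear systems and in \cite{timelimited} for linear ones. It has two stages. In the first, one forms the difference $x_-$ and the sum $x_+$ of the full and the reduced state. With $\Sigma$ denoting the balanced Gramian, one estimates $x_-^\top\Sigma x_-$ and, by a Schur complement, $x_+^\top\Sigma^{-1}x_+$. The remainder terms of the two estimates match if all discarded HSVs are equal. In the second stage, one builds a chain of ROMs that differ by one HSV each, checks that they inherit the Gramian inequalities, and adds up the errors. The same reduction to a single HSV is used in \cite{enns,petreczky}.\medskip

Our proof has one stage. It needs no special case, no intermediate ROM, no sum variable and no Schur complement. Instead, we use the adjoint equation and diagonalise one symmetric matrix. Let $R$ be the solution operator of the state equation for a fixed control. In Section \ref{sec:setting}, we derive an energy estimate for $R$ and its mirror image for $R^*$. After the balancing recalled in Section \ref{sec:bt}, their sum has a right-hand side that involves only $\Sigma$ and the symmetric operator $R+R^*$. In Section \ref{sec:bound}, we diagonalise this operator on the span of the spectral components of the residual of the ROM. The Cauchy--Schwarz inequality then produces the trace of $\Sigma$ on that span. The span has at most one dimension per distinct discarded HSV, which explains why multiplicities do not enter the bound.\medskip

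Several ingredients are not ours. The estimate of the bilinear term is that of \cite{source}, and the error equation driven by the residual is used in \cite{energy,timelimited}. Lyapunov inequalities with time-dependent coefficients are the setting of \cite{sandberg}. Rewriting the Gramian equations in terms of resolvents goes back to the frequency domain proof in \cite{enns}, and testing a residual with an adjoint solution is standard for Galerkin methods. Our contribution is to add the two estimates and to replace the iteration by a trace argument, which we have not seen elsewhere. No result of the cited papers is used in the proof.

\section{Setting and type II Gramians}\label{sec:setting}

Fix $T>0$ and matrices $A,N_1,\ldots,N_m\in\R^{n\times n}$, $B\in\R^{n\times m}$, $C\in\R^{p\times n}$. We study the system
\begin{align}\label{sys}
\dot x(t)=Ax(t)+Bu(t)+\sum_{i=1}^m N_ix(t)u_i(t),\quad x(0)=0,\qquad y(t)=Cx(t),
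\end{align}
on $[0,T]$. Solutions are absolutely continuous, and differential equations hold almost everywhere. We write $L^2_T$ for the square integrable vector-valued functions on $[0,T]$, with inner product $\langle f,g\rangle=\int_0^Tf^\top g\,dt$ and norm $\|\cdot\|$. Matrices act pointwise on these functions, and $\|\cdot\|_2$ is the Euclidean norm.

\paragraph{Type II Gramians}
Given $k\geq0$, set
\[
\mathcal L(X)=A^\top X+XA+\sum_{i=1}^m N_i^\top XN_i+k^2X .
\]
Type II Gramians are positive definite matrices $P$ and $Q$ with
\begin{align}\label{gram}
\mathcal L(P^{-1})\leq-P^{-1}BB^\top P^{-1},\qquad \mathcal L(Q)\leq-C^\top C.
\end{align}
We assume that such matrices are given and refer to \cite{source} for a discussion of their existence. The control is a fixed measurable function with
\begin{align}\label{ubound}
\|u(t)\|_2\leq k,\qquad t\in[0,T].
\end{align}
With $A_u(t)=A+\sum_{i=1}^m u_i(t)N_i$, the state equation reads $\dot x=A_ux+Bu$. For $X>0$, expanding $\sum_i(N_i-u_iI)^\top X(N_i-u_iI)\geq0$ gives
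\begin{align}\label{square}
A_u^\top X+XA_u\leq\mathcal L(X)+(\|u\|_2^2-k^2)X .
\end{align}
We take $X=Q$ and $X=P^{-1}$, and in the second case multiply by $P$ on both sides. By \eqref{gram} and \eqref{ubound},
\begin{align}\label{lyap}
A_u^\top Q+QA_u\leq-C^\top C,\qquad A_uP+PA_u^\top\leq-BB^\top .
\end{align}

\paragraph{Energy estimates}
For an $\R^n$-valued $f\in L^2_T$, define $z=Rf$ and $q=R^*f$ by
\[
\dot z=A_uz+f,\quad z(0)=0,\qquad\qquad -\dot q=A_u^\top q+f,\quad q(T)=0 .
\]
Integration by parts shows that $R^*$ is indeed the adjoint of $R$ in $L^2_T$. From \eqref{lyap}, we get
\[
\frac{d}{dt}\,z^\top Qz\leq-\|Cz\|_2^2+2z^\top Qf,\qquad
-\frac{d}{dt}\,q^\top Pq\leq-\|B^\top q\|_2^2+2q^\top Pf .
\]
The left-hand sides integrate to $z(T)^\top Qz(T)\geq0$ and $q(0)^\top Pq(0)\geq0$. Therefore,
\begin{align}\label{energy}
\|CRf\|^2\leq2\langle Rf,Qf\rangle,\qquad \|B^\top R^*f\|^2\leq2\langle R^*f,Pf\rangle .
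\end{align}

\section{Type II balanced truncation}\label{sec:bt}

A change of state $x\mapsto Sx$ replaces $(A,B,C,N_i)$ by $(SAS^{-1},SB,CS^{-1},SN_iS^{-1})$ and leaves the output unchanged. Multiplying \eqref{gram} by $S^{-\top}$ on the left and $S^{-1}$ on the right shows that $SPS^\top$ and $S^{-\top}QS^{-1}$ are Gramians of the new system. This system is called balanced if both are equal to
\[
\Sigma=\diag(\sigma_1,\ldots,\sigma_n),\qquad \sigma_1\geq\ldots\geq\sigma_n>0,
\]
and the $\sigma_i$ are the HSVs. One balancing transformation is $S=\Sigma^{1/2}U^\top P^{-1/2}$, where $P^{1/2}QP^{1/2}=U\Sigma^2U^\top$ with $U$ orthogonal.

From now on, \eqref{sys} is balanced, that is, $P=Q=\Sigma$. Choose $1\leq r<n$. Let $A_{11}$ and $N_{i,11}$ be the leading $r\times r$ blocks of $A$ and $N_i$, let $B_1$ consist of the first $r$ rows of $B$, and let $C_1$ consist of the first $r$ columns of $C$. The ROM is
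\begin{align}\label{rom}
\dot x_r(t)=A_{11}x_r(t)+B_1u(t)+\sum_{i=1}^m N_{i,11}x_r(t)u_i(t),\quad x_r(0)=0,\qquad y_r(t)=C_1x_r(t).
\end{align}

\section{$\mathcal H_\infty$-error bound for type II BT}\label{sec:bound}

The following is the main theorem of \cite{source}.

\begin{thm}\label{main}
Let \eqref{gram} hold with $P=Q=\Sigma$, and let $u$ satisfy \eqref{ubound}. Denote the distinct values among $\sigma_{r+1},\ldots,\sigma_n$ by $\tilde\sigma_1,\ldots,\tilde\sigma_\nu$. Then the outputs of \eqref{sys} and \eqref{rom}, both with zero initial state, satisfy
\[
\|y-y_r\|\leq2\tau\|u\|,\qquad\text{where}\quad \tau=\tilde\sigma_1+\ldots+\tilde\sigma_\nu .
\]
\end{thm}

\begin{proof}
Put $H=R+R^*$ and $Gf=\left[\begin{smallmatrix}CRf\\ B^\top R^*f\end{smallmatrix}\right]$. Since $P=Q=\Sigma$, the two estimates in \eqref{energy} add up to
\begin{align}\label{key}
\|Gf\|^2\leq2\langle Hf,\Sigma f\rangle,\qquad f\in L^2_T .
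\end{align}

Let $\bar x=\left[\begin{smallmatrix}x_r\\0\end{smallmatrix}\right]$, and let $v=A_u\bar x+Bu-\dot{\bar x}\in L^2_T$ be its residual in the full equation. Then $x-\bar x=Rv$, so that $y-y_r=CRv$. By \eqref{rom}, the first $r$ components of $v$ vanish, and hence $\langle\bar x,v\rangle=0$. With $x=RBu$ and $w:=B^\top R^*v$, this gives
\begin{align}\label{residual}
\langle Hv,v\rangle=2\langle x-\bar x,v\rangle=2\langle RBu,v\rangle=2\langle u,w\rangle .
\end{align}

Group the last $n-r$ components of $v$ by their HSV to write $v=v_1+\ldots+v_\nu$ with $\Sigma v_j=\tilde\sigma_jv_j$. The subspace $\mathcal V=\spn\{v_1,\ldots,v_\nu\}$ of $L^2_T$ is invariant under $\Sigma$. The nonzero $v_j$ form an eigenbasis, so $\tr(\Sigma|_{\mathcal V})\leq\tau$. As $H$ is symmetric, $\mathcal V$ has an orthonormal basis $(e_l)$ such that
\[
\langle He_l,g\rangle=h_l\langle e_l,g\rangle\qquad\text{for all }g\in\mathcal V,
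\]
with real numbers $h_l$. The numbers $s_l=\langle e_l,\Sigma e_l\rangle$ are positive, and their sum is $\tr(\Sigma|_{\mathcal V})$. Since $\Sigma e_l\in\mathcal V$, inequality \eqref{key} yields $\|Ge_l\|^2\leq2h_ls_l$. In particular, $h_l\geq0$. For $v=\sum_lc_le_l$, the triangle and Cauchy--Schwarz inequalities now give
\begin{align}\label{trace}
\|Gv\|^2\leq\Big(\sum_l|c_l|\sqrt{2h_ls_l}\Big)^2\leq2\Big(\sum_ls_l\Big)\Big(\sum_lh_lc_l^2\Big)\leq2\tau\langle Hv,v\rangle .
\end{align}
By \eqref{residual} and \eqref{trace},
\[
\|y-y_r\|^2+\|w\|^2=\|Gv\|^2\leq4\tau\langle u,w\rangle\leq4\tau^2\|u\|^2+\|w\|^2,
\]
which is the claim.
\end{proof}

Counting the HSVs with their multiplicities can only increase $\tau$, so the corollary of \cite{source} follows as well.

\begin{cor}
Under the assumptions of Theorem \ref{main}, we have
\[
\|y-y_r\|\leq2(\sigma_{r+1}+\ldots+\sigma_n)\|u\|.
\]
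\end{cor}

\begin{remark}\normalfont
The proof does not use that $A_u$ depends on the input. It only needs an integrable coefficient satisfying \eqref{lyap}, together with a square integrable input and residual. This lets us drop \eqref{ubound} at the cost of a factor. For any $u\in L^2_T$, put
\[
\rho(t)=\tfrac12\max\{\|u(t)\|_2^2-k^2,\,0\},\qquad \phi(t)=\exp\Big(-\int_0^t\rho(s)\,ds\Big).
\]
By \eqref{gram} and \eqref{square}, the integrable coefficient $A_u-\rho I$ satisfies \eqref{lyap}. For this coefficient and the input $\phi u$, the full and reduced states are $\phi x$ and $\phi x_r$. The residual is $\phi v$, which lies in $L^2_T$ because $x_r$ is continuous. Hence $\|\phi(y-y_r)\|\leq2\tau\|\phi u\|$, and $\phi(T)\leq\phi\leq1$ implies
\[
\|y-y_r\|\leq2\tau\|u\|\exp\Big(\int_0^T\rho(s)\,ds\Big).
\]
For $k=0$, this is the deterministic case of \cite[Theorem 3.1]{energy}.
\end{remark}

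\section{Conclusions}

We have reproved the error bound of \cite{source} for type II BT of bilinear systems, with the same constant and under the same assumptions: positive definite type II Gramians, zero initial states and controls bounded by $k$. The proof compares the full model directly with the final ROM. Balancing allows the two energy estimates to be added, truncation places the residual in the discarded coordinates, and the sum of the distinct discarded HSVs bounds the trace of the Gramian on the smallest invariant subspace of $L^2_T$ that contains the residual.

\end{document}
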